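# A time–memory barrier for CDMA multiuser detection with Gaussian codes: oblivious detectors with quadratic time and subquadratic memory cannot beat belief propagation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A CDMA receiver has to recover the bits of $K$ users from $N$ noisy random superpositions. Kabashima [1] derived from belief propagation (BP) a detector costing $O(K^2)$ operations per update, described it by a density evolution, and suggested that it yields the optimal decisions at this cost. The density evolution has since been proved [3]. At high load, however, it can stop at a fixed point far from the optimum [2], and one may ask whether another detector of the same cost does better. The answer is known to be negative for methods that alternate matrix–vector products with Lipschitz maps [5, 6].

The aim of this paper is to replace that assumption on the form of the algorithm by a count of its resources. We consider Gaussian spreading codes at any fixed load and positive noise level. A detector may make $O(K^2)$ reads of individual code entries, keep $o(K^2)$ bits, and compute without restriction between reads. The order of the reads is arbitrary and may repeat entries, but it must be *oblivious*: it may depend only on the received signal and on $o(K)$ further bits about the instance. We prove that no such detector asymptotically beats the bit error rate of the BP fixed point. BP approaches this rate with $O(K\log K)$ bits, and the bound fails in general if either resource restriction is dropped. No computational conjecture is used.

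## 1. Multiuser detection with limited time and memory

The received signal is
$$y=\frac{1}{\sqrt N}Sb+\sigma_0 n. \tag{1}$$
Here $b$ is uniform on $\{\pm1\}^K$, and the $N\times K$ code matrix $S$ and the noise $n$ have independent standard Gaussian entries. (The codes in [1] are binary. Our proof needs Gaussian ones.) We fix $\sigma_0>0$ and let $K\to\infty$ with $K/N\to\beta\in(0,\infty)$. The fraction of wrongly decided bits is denoted by BER, and "w.h.p." means with probability tending to one.

Let $Dz$ be the standard Gaussian measure and put
$$Q(E)=\int Dz\,\tanh(\sqrt Ez+E)=\int Dz\,\tanh^2(\sqrt Ez+E).$$
From the uninformed start $E^0=0$, the density evolution of [1] reads
$$Q^t=Q(E^t),\qquad E^{t+1}=\frac1{\sigma_0^2+\beta(1-Q^t)},\qquad P_b^t=\int_{-\infty}^{-\sqrt{E^t}}Dz. \tag{2}$$
Since $Q$ is strictly increasing, $E^t$ increases strictly to the smallest fixed point. The error rate $P_b^t$ decreases to a limit $P_b^\infty$.

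An *oblivious detector with $T$ reads and $L$ bits* works as follows.

- It has free access to $y$ and to a *hint* of $o(K)$ bits, which may be any function of $(S,y)$.
- From these it chooses a list of $T$ positions in $S$, with repetitions allowed.
- At step $j$ it reads the exact entry at the $j$th position. It replaces its $L$-bit state by an arbitrary measurable function of $j$, the entry, the old state, $y$ and the hint.
- Its decision $\hat b$ is a function of the final state, $y$ and the hint.

Randomised detectors are covered by fixing their coins.

**Theorem 1.** *Fix $\beta,\sigma_0,\tau,\delta>0$ in the model (1).*

*(a) Every sequence of oblivious detectors with at most $\tau NK$ reads and $o(K^2)$ bits satisfies*
$$\mathbb P\big(\mathrm{BER}\le P_b^\infty-\delta\big)\to0. \tag{3}$$

*(b) For each $t$, an oblivious detector with at most $2tNK$ reads and $O(K\log K)$ bits has $\mathrm{BER}\to P_b^t$ in probability.*

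*(c) If $\beta\ge4$, then $P_b^\infty>0.239$. If also $\sigma_0^2\le\delta\beta4^{-\beta}/7$, then $\mathrm{BER}\le\delta$ is achieved w.h.p. by an oblivious detector with $NK$ reads and $O(K^2)$ bits, and by another with $2^KNK$ reads and $O(K)$ bits.*

Part (a) is the new result. Parts (b) and (c), which use no hint, show in what sense it is sharp. They are proved in the final section.

## 2. Graphical expression and overlapping views

As in [1], identify the entries of $S$ with the edges of the complete bipartite graph between samples and users.

A *network* is a sequence of processors. Processor $i$ sees the entries on an edge set $V_i$, called its *view*. It also sees $y$, the hint and all earlier messages, and it broadcasts a message $M_i$ that is any measurable function of these. Views and message lengths depend only on $y$ and the hint. The decision is a function of $y$, the hint and the messages.

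**Theorem 2.** *For all $\beta,\sigma_0,\tau>0$ there is $\rho>0$ with the following property. In the model (1), the bound (3) holds for every $\delta>0$ and every sequence of networks with*
$$\max_i|V_i|\le\rho NK,\qquad \sum_i|V_i|\le\tau NK,$$
*total message length $o(K^2)$, and a hint of $o(K)$ bits.*

To deduce Theorem 1(a), cut the list of reads into a bounded number of stretches of length at most $\rho NK$. Give each stretch to a processor, which broadcasts the state at the end of the stretch. This cutting is standard for oblivious branching programs [7, 8].

Theorem 2 also covers message passing on the graph itself. Every sample node and every user node may see its own edges and broadcast $o(K)$ arbitrarily computed bits in each of a fixed number of rounds.

We now put the network in a convenient form. Section 4 will supply a constant $\varepsilon=\varepsilon(\beta,\sigma_0)>0$. Set
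$$d=\lceil2\tau/\varepsilon\rceil,\qquad \rho=\frac{\varepsilon}{4(d+1)},\qquad J=\lceil\tau/\rho\rceil+1.$$
By merging consecutive processors and adding idle ones, we may assume that there are $J$ processors, each seeing at most $2\rho NK$ edges.

Let $V_0$ be the set of edges seen by more than $d$ processors, so that $|V_0|\le\varepsilon NK/2$. Divide the edges into *cells*: one cell is $V_0$, and the other edges are classified by the set of processors that see them. There are at most $2^J+1$ cells.

Call an edge set *small* if it is a union of cells, contains $V_0$, and has at most $\varepsilon NK$ edges. By the choice of $\rho$,
$$\text{the union of $V_0$ and any $d+1$ views is small.} \tag{4}$$

Throughout, $|\cdot|$ is the Euclidean norm of a vector, $\|\cdot\|$ the operator norm and $\|\cdot\|_F$ the Frobenius norm. Unless stated otherwise, the positive constants $C,c$ depend only on $\beta$ and $\sigma_0$.

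## 3. Density evolution and the residual problem

We give the network the result of many BP updates for free, and identify what remains to be learned. With $Q^t$ taken from (2), the detector of [1] can be written as $m^0=0$, $r^0=y$ and
$$
\begin{aligned}
h^{t+1}&=E^{t+1}\big(S^\top r^t/\sqrt N+m^t\big),\qquad m^{t+1}=\tanh h^{t+1},\\
r^{t+1}&=y-Sm^{t+1}/\sqrt N+\beta(1-Q^{t+1})E^{t+1}r^t .
\end{aligned}\tag{5}
$$

We use the state evolution theorem [3, 4] in the following form. For fixed $t$, the empirical law of $(b_k,h^1_k,\dots,h_k^{t+1})$ converges in probability, in quadratic Wasserstein distance, to that of $(b_1,E^1b_1+g_1,\dots,E^{t+1}b_1+g_{t+1})$. The vector $g$ is centred Gaussian and independent of $b_1$, and
$$\frac{\mathbb E\,g_{i+1}g_{j+1}}{E^{i+1}E^{j+1}}=\lim\frac{r^i\cdot r^j}N=\sigma_0^2+\beta\lim\frac{(b-m^i)\cdot(b-m^j)}K .$$

Induction gives $\mathbb E g_ig_j=E^{\min(i,j)}$. Indeed, under this covariance the latest field is sufficient for the bit and its $\tanh$ is the conditional mean, so the right side above equals $1/E^{\max(i,j)+1}$.

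Fix $t\ge1$, and write $m=m^{t+1}$ and $u=b-m$. For $i,j\le t+1$ we obtain, in probability,
$$\frac{m^i\cdot m^j}K\to Q^{\min(i,j)},\quad \frac{u\cdot m^i}K\to0,\quad\frac{u\cdot h^i}K\to0,\quad \frac1K\sum_k\frac{1-|m_k|}2\to P_b^{t+1}. \tag{6}$$
Since $E^t$ increases strictly, the limiting Gram matrices of $(m^1,\dots,m^t)$ and of $(r^0,\dots,r^t)$ are nonsingular. Let $P_{\mathcal M}$ and $P_{\mathcal R}$ be the orthogonal projectors on their spans. The history
$$H=(y,S^\top r^0,Sm^1,S^\top r^1,\dots,Sm^t,S^\top r^t)$$
determines $m$, both projectors, and $P_{\mathcal R}S$.

**Lemma 3.** *(i) Given $(H,b)$, the matrix $S$ has the law of*
$$P_{\mathcal R}S+P_{\mathcal R}^\perp XP_{\mathcal M}^\perp , \tag{7}$$
*where the rows of $X$ are independent $\mathcal N(0,I-v_*v_*^\top)$, with $v_*=w/\sqrt{\sigma_0^2N+|w|^2}$ and $w=P_{\mathcal M}^\perp b$.*

*(ii) Let $\nu$ be the law of $b$ given $H$, and $\pi$ the product law on $\{\pm1\}^K$ with mean $m$. There is an $H$-measurable set $\mathcal G$ such that, w.h.p., $b\in\mathcal G$ and $\nu\le e^{o(K)}\pi$ on $\mathcal G$.*

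*Proof.* We use the conditioning method of [9, 3]. Suppose first that $y$ is independent of $(S,b)$. Then $H$ consists of adaptively chosen linear observations of $S$. Given $(H,b)$, the matrix $G=P_{\mathcal R}^\perp SP_{\mathcal M}^\perp$ is therefore standard Gaussian on its subspace.

The true law is obtained by reweighting with $\exp(-|y-Sb/\sqrt N|^2/2\sigma_0^2)$ and a function of $y$. By (5), $P^\perp_{\mathcal R}y=0$ and $P_{\mathcal R}^\perp SP_{\mathcal M}=0$. Hence $S=P_{\mathcal R}S+G$ and
$$|y-Sb/\sqrt N|^2=|y-P_{\mathcal R}Sb/\sqrt N|^2+|Gw|^2/N.$$
This proves (i). Integrating out $G$ gives
$$\nu(b)\propto\exp\Big(-\frac{|y-P_{\mathcal R}Sb/\sqrt N|^2}{2\sigma_0^2}\Big)\Big(1+\frac{K-|P_{\mathcal M}b|^2}{\sigma_0^2N}\Big)^{-\frac12\operatorname{rank}P_{\mathcal R}^\perp},$$
while $\pi(b)\propto\exp(h^{t+1}\cdot b)$.

Let $\mathcal G$ be the set of $b$ for which $|P_{\mathcal M}u|$, $|P_{\mathcal R}Su|/\sqrt N$ and $|h^{t+1}\cdot u|/\sqrt K$ are all at most $\delta_K\sqrt K$, where $\delta_K\to0$ slowly. Since $S^\top r^i/\sqrt N=h^{i+1}/E^{i+1}-m^i$, relation (6) and the nonsingular Gram matrices show that the true $b$ lies in $\mathcal G$ w.h.p.

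Under $\pi$ the three quantities have second moments that are w.h.p. bounded, so $\pi(\mathcal G)\ge1/2$. By the formulas above, $\log(\nu/\pi)$ varies by $o(K)$ over $\mathcal G$. As $\nu(\mathcal G)\le1$, (ii) follows. ∎

What remains is thus a negatively spiked Wishart model (cf. [10]) whose spike has nearly independent, nearly centred coordinates. We need a family of such models.

**The residual model.** Put $\theta=\beta/(\sigma_0^2+\beta)$ and $\omega_0=(1+\theta)/2$. Fix the views, a product law $\pi$ on $\{\pm1\}^K$ with mean $m$, and a set $\mathcal T$ with $\pi(\mathcal T)\ge1/2$. Draw $b$ from $\pi(\cdot\mid\mathcal T)$, and set
$$u=b-m,\qquad v=\lambda u/\sqrt N,\qquad 0<\lambda\le1/\sigma_0.$$
We assume that, uniformly over rows $\mu$ and cells $\alpha$,
$$|v|^2\le\theta\ \text{ on }\mathcal T,\qquad \sum_{k:(\mu,k)\in\alpha}v_k^2\ \text{ varies by }o(1)\text{ over }\mathcal T. \tag{8}$$

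A *profile* is an array $a\in[0,1]^{N\times K}$ that is constant on each cell. For $\omega\in(\omega_0,1]$, let $\mathbb P_{a,\omega}$ be the law under which, given $u$, the rows of $X$ are independent and
$$X_\mu\sim\mathcal N(0,\omega I-v_\mu v_\mu^\top),\qquad v_\mu=(a_{\mu k}v_k)_{k\le K}.$$

The processors now read $X$ and send at most $L$ bits in total. They also all know $\Pi_0$, the exact value of a fixed linear map of $X$ of rank at most $L$. We take $K^{3/2}\le L=o(K^2)$ and put $\gamma=(L/K^2)^{1/4}$. Write $\Pi_i=(\Pi_0,M_1,\dots,M_i)$, and let $\Pi_{-1}$ be empty.

Call an observation *$c$-blind* if every orthogonal projector $P$ of rank at most $\gamma K$ that is a function of the observation satisfies
$$\mathbb E\exp\big(c|Pu|^2\big)\le e^{o(K)}. \tag{9}$$
Once the sequence $L$ and the rate in (8) are fixed, all $o(\cdot)$ terms are uniform over networks, priors, $\lambda$, profiles and projectors.

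**Proposition 4.** *For $-1\le i\le J$ and $\omega\in(\omega_0,1]$ there is $c=c(\beta,\sigma_0,J,i,\omega)>0$ such that, for every profile $a$ and small set $V$, the observation $(\Pi_i,X_V)$ is $c$-blind under $\mathbb P_{a,\omega}$.*

*Proof of Theorem 2, given Proposition 4.* Let $c_*$ be the constant for $i=J$ and $\omega=1$. It does not depend on $t$.

Condition on $H$. The hint selects one of $e^{o(K)}$ networks. By (7), each is a network reading $X$ with the same views and with $\Pi_0=(P_{\mathcal R}X,XP_{\mathcal M})$, a linear map of rank $O(K)$.

Take $\lambda^2=E^{t+2}$. Let $\mathcal T$ be the set on which $|v|^2$ and all the sums in (8), for all these networks, are within $\delta_K'$ of their $\pi$-means. Hoeffding's inequality gives $\pi(\mathcal T^c)\le\exp(o(K)-c\delta_K'^2K)$. If $\delta'_K\to0$ slowly enough, then $\pi(\mathcal T)\to1$, and the true $b$ lies in $\mathcal T$ w.h.p. by Lemma 3(ii). On $\mathcal T$ we have
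$$|v|^2=\beta(1-Q^{t+1})E^{t+2}+o(1)<\theta,$$
so (8) holds for all $H$ outside an event of vanishing probability.

Put $\Delta_t=(Q^{t+1}-Q^t)^{1/2}$, which tends to zero as $t\to\infty$. W.h.p.,
$$|w-u|\le|m^{t+1}-m^t|+|P_{\mathcal M}u|\le(\Delta_t+o(1))\sqrt K,$$
and hence $|v_*-v|\le C\Delta_t+o(1)$. The log-density of $X$ is Lipschitz in the spike, on the ball $|v|^2\le\omega_0$, with constant $C(N+\|X\|^2)$. Also $\|X\|^2\le CK$ w.h.p.

Together with Lemma 3(ii), this shows that on an event of probability tending to one, the density of $(b,X)$ given $H$ is at most $e^{C\Delta_tK+o(K)}$ times its density under $\mathbb P_{1,1}$.

Every decision satisfies
$$\mathrm{BER}=\frac12-\frac{\hat b\cdot b}{2K}\ge\frac1K\sum_k\frac{1-|m_k|}2-\frac{\hat b\cdot u}{2K}.$$
By (6), the event in (3) therefore forces $\hat b\cdot u\ge\delta K$, apart from an event of vanishing probability. Apply (9) to the projector on $\hat b$ and take a union bound over the hints. This gives
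$$\mathbb P(\mathrm{BER}\le P_b^\infty-\delta)\le o(1)+\exp\big((C\Delta_t-c_*\delta^2)K+o(K)\big).$$
It remains to choose $t$ with $C\Delta_t<c_*\delta^2$. ∎

## 4. One small view of a large complete bipartite graph

We now prove the case $i=-1$ of Proposition 4. A small view can carry order $K$ nats about $u$, so a bound on mutual information would not give the error $e^{o(K)}$ in (9). We use many replicas with equal mutual overlaps, a device borrowed from Subag's treatment of the TAP free energy [11].

**Lemma 5.** *There are $\varepsilon,c_0>0$, depending only on $\beta$ and $\sigma_0$, such that $X_V$ is $c_0$-blind under every $\mathbb P_{a,\omega}$ for every small $V$.*

*Proof.* Only $X_V$ matters, so we may set $a=0$ outside $V$. Dividing $X$ and $v$ by $\sqrt\omega$, we may take $\omega=1$, at the price of having only $|v|^2\le\theta/\omega_0<1$ and $\lambda^2\le2/\sigma_0^2$. Let $\mathbb P_0$ be the standard Gaussian law of $X$.

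*The likelihood ratio.* With respect to $\mathbb P_0$ it is
$$\Lambda_u(X)=\prod_\mu(1-|v_\mu|^2)^{-1/2}\exp\Big(-\frac{(X_\mu\cdot v_\mu)^2}{2(1-|v_\mu|^2)}\Big).$$
Since $\sum_\mu|v_\mu|^2\le C|V|/N$, we have $\Lambda_u\le e^{C\varepsilon K}$.

Let $\ell_\mu=\min_{\mathcal T}|v_\mu|^2$ and $f_\mu=1/(1-\ell_\mu)\le C$. Let $A=Y^\top Y$, where $Y_{\mu k}=\sqrt{f_\mu}\,a_{\mu k}X_{\mu k}$. By (8), $|v_\mu|^2=\ell_\mu+o(1)$, and so
$$\log\Lambda_u\le-\tfrac12v^\top Av+\tfrac12\sum_\mu\log(1+f_\mu\ell_\mu)+o(K). \tag{10}$$

*A good event.* Let $\Omega$ be the event
$$A\succeq\mathbb E_0A-\tfrac18\sigma_0^2N\,I. \tag{11}$$
We claim that $\mathbb P_{a,1}(\Omega^c)\le e^{-c_1K}$ for some $c_1>0$ if $\varepsilon$ is small enough.

Delete the rows with more than $\sqrt\varepsilon K$ edges in $V$. There are at most $\sqrt\varepsilon N$ of them. This can only decrease $A$ in the semidefinite order, and it changes the diagonal matrix $\mathbb E_0A$ by at most $C\sqrt\varepsilon N$ in norm.

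Split what remains of $Y$ into $Y_1$, formed by the at most $\sqrt\varepsilon K$ columns with more than $\sqrt\varepsilon N$ edges in $V$, and $Y_2$, formed by the other columns. Bernstein's inequality on a $1/4$-net of size $9^{\sqrt\varepsilon K}$ gives
$$\|Y_1^\top Y_1-\mathbb E_0Y_1^\top Y_1\|\le C\varepsilon^{1/4}N$$
except with $\mathbb P_0$-probability $2e^{-\sqrt\varepsilon K}$. In that case also $\|Y_1\|\le C\sqrt N$.

For a matrix of independent centred Gaussians with variances $s_{\mu k}^2$, Latała's theorem [12] bounds the expected norm by an absolute constant times
$$\max_\mu\Big(\sum_ks_{\mu k}^2\Big)^{1/2}+\max_k\Big(\sum_\mu s_{\mu k}^2\Big)^{1/2}+\Big(\sum_{\mu,k}s_{\mu k}^4\Big)^{1/4}.$$
With Gaussian concentration, this gives $\|Y_2\|\le C\varepsilon^{1/4}\sqrt N$ except with probability $e^{-\sqrt\varepsilon K}$. Also $\|\mathbb E_0Y_2^\top Y_2\|\le C\sqrt\varepsilon N$.

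Thus $A\succeq\mathbb E_0A-C\varepsilon^{1/4}NI$ outside a set of $\mathbb P_0$-probability $3e^{-\sqrt\varepsilon K}$. Since $\Lambda_u\le e^{C\varepsilon K}$, the claim follows. This fixes $\varepsilon$.

*One direction.* Let $e=e(X_V)$ be a unit vector and let $x\ge0$. We show that, uniformly in $e$ and $x$,
$$\mathbb P_{a,1}\big(\Omega,\ e\cdot u\ge\sqrt x\big)\le e^{-x/8+o(K)}. \tag{12}$$
The left side equals $\mathbb E_0[1_\Omega\Xi]$, where $\Xi(X)=\mathbb E_u[\Lambda_u1\{e\cdot u\ge\sqrt x\}]$ and $\mathbb E_u$ is the prior expectation.

We use the pinning lemma [13, 14]. For any law on $\{\pm1\}^K$ and $1\le j\le K$, there is a set $I$ of at most $j$ coordinates with $\mathbb E\|\operatorname{Cov}(b\mid b_I)\|_F^2\le CK^2/j$.

For fixed $X$ with $\Xi>0$, apply it with $j=\lfloor\sqrt K\rfloor$ to the prior reweighted by $\Lambda_u1\{e\cdot u\ge\sqrt x\}/\Xi$. By Markov's inequality, some value of $b_I$ has mass at least $2^{-j-1}$ and gives $v$ a conditional covariance $\Gamma$ with $\|\Gamma\|_F^2\le CK^{-1/2}$. Let $v^\circ$ be the conditional mean.

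Fix $p\ge2$, and draw $u^{(1)},\dots,u^{(p)}$ independently from this conditional law. For $i\ne i'$ and each $\mu$,
$$\mathbb E\big(v^{(i)}_\mu\cdot v^{(i')}_\mu-|v^\circ_\mu|^2\big)^2\le\|\Gamma\|_F^2+2\|\Gamma\|_F=o(1),$$
and $|v_\mu^\circ|^2\le\ell_\mu+o(1)$. Write bars for averages over the $p$ replicas. With probability at least $1/2$, the replicas belong to the set $\mathcal S$ of tuples satisfying two conditions:

- $|\bar u|^2\ge x$.
- There are $q_\mu\in[0,\ell_\mu]$ with $N^{-1}\sum_\mu\sum_{i\ne i'}|v_\mu^{(i)}\cdot v_\mu^{(i')}-q_\mu|\le\xi_K$.

Here $\xi_K\to0$ is deterministic, so $\mathcal S$ does not depend on $X$. We conclude that
$$\Xi^p\le e^{o(K)}\,\mathbb E_{u^{(1)},\dots,u^{(p)}}\Big[1_{\mathcal S}\prod_i\Lambda_{u^{(i)}}\Big], \tag{13}$$
where the replicas on the right are independent draws from the prior.

Fix a tuple in $\mathcal S$. In (10), use the identity
$$\sum_iv^{(i)\top}Av^{(i)}=p\,\bar v^\top A\bar v+\sum_i(v^{(i)}-\bar v)^\top A(v^{(i)}-\bar v).$$
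Up to errors whose average over $\mu$ is $o(1)$, we have $|\bar v_\mu|^2\ge q_\mu$, and the Gram matrix of the vectors $v^{(i)}_\mu-\bar v_\mu$ equals $(\ell_\mu-q_\mu)(I-\mathbf 1\mathbf 1^\top/p)$.

On $\Omega$, the first term is therefore at least $p\sum_\mu f_\mu q_\mu-p|\bar u|^2/4-o(K)$. The second term we integrate exactly, row by row. This gives
$$\log\mathbb E_0\Big[1_\Omega\prod_i\Lambda_{u^{(i)}}\Big]\le\frac{p|\bar u|^2}8+\sum_\mu\Big\{\frac p2\big[\log(1+f_\mu\ell_\mu)-f_\mu q_\mu\big]-\frac{p-1}2\log\big(1+f_\mu(\ell_\mu-q_\mu)\big)\Big\}+o(K).$$
Since $\log(1+f\ell)-fq\le\log(1+f(\ell-q))$, each brace is bounded by a constant independent of $p$.

Under $\pi$, the coordinates of $\sqrt p\,\bar u$ are independent and, by Hoeffding's lemma, sub-Gaussian with variance parameter one. Hence $\mathbb E\exp(p|\bar u|^2/4)\le2^p2^{K/2}$ under the prior. Inserting these bounds into (13) and using $|\bar u|^2\ge x$, we obtain
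$$\mathbb E_0[1_\Omega\Xi]\le\big(\mathbb E_0[1_\Omega\Xi^p]\big)^{1/p}\le\exp\big(-x/8+CK/p+o(K)\big).$$
As $p$ is arbitrary, (12) follows.

*Projectors.* The unit sphere in the range of $P$ has a $1/2$-net of at most $5^{\gamma K}=e^{o(K)}$ vectors, each a function of $X_V$. By (12),
$$\mathbb P_{a,1}(|Pu|^2\ge x)\le e^{-x/32+o(K)}+e^{-c_1K}.$$
Since $|u|^2\le4K$, the bound (9) holds with $c_0=\min(1/64,c_1/4)$. ∎

## 5. Propagating blindness through the network

Together the views may cover every edge many times, so the processors' inputs are not independent given $u$. We shall remove the spike continuously outside one small view. The effect of doing so is expressed through a thin layer of fresh noise, which the messages are too short to describe. Each step of the induction exposes one more such layer and discards one processor.

We prove Proposition 4 by induction on $i$, for all $\omega$ at once. Let $i\ge0$ and assume the statement for $i-1$. Put $\kappa^2=(\omega-\omega_0)/2$ and realise $\mathbb P_{a,\omega}$ as
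$$X=\tilde X+\kappa Z, \tag{14}$$
where $(u,\tilde X)\sim\mathbb P_{a,\omega-\kappa^2}$ and $Z$ is an independent standard Gaussian matrix. For a cell $\alpha$, let $Z_\alpha$ be $Z$ with the entries outside $\alpha$ set to zero. For cells $\alpha,\alpha'$ define
$$W_{\alpha\alpha'}=\frac1N\big(Z_\alpha^\top Z_{\alpha'}-\mathbb EZ_\alpha^\top Z_{\alpha'}\big),\qquad \mathcal F_\alpha=\sigma\big(u,\tilde X,Z-Z_\alpha,\Pi_i\big).$$
In this section, constants may also depend on $J$, $i$ and $\omega$.

**Lemma 6.** *There is $c>0$ such that, for every profile, every cell $\alpha\ne V_0$ and every cell $\alpha'$,*
$$\mathbb E\exp\Big(c\,\big|\mathbb E[u^\top W_{\alpha\alpha'}u\mid\mathcal F_\alpha]\big|\Big)\le e^{o(K)}.$$

*Proof. Truncation.* Let $R=3+\sqrt\beta$. Let $\hat Z_\alpha$ be the nearest point to $Z_\alpha$, in Frobenius norm, among matrices supported on $\alpha$ with operator norm at most $R\sqrt N$. This map is odd and $1$-Lipschitz. Write $W=W_{\alpha\alpha'}$ and
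$$\hat W=\frac1N\big(\hat Z_\alpha^\top\hat Z_{\alpha'}-\mathbb EZ_\alpha^\top Z_{\alpha'}\big),\qquad\text{so that }\|\hat W\|\le R^2+1.$$

Jensen's inequality gives $\mathbb E\|Z_\alpha\|\le\mathbb E\|Z\|\le\sqrt N+\sqrt K$. By Gaussian concentration, $W=\hat W$ except with probability $2e^{-N/2}$. Moreover,
$$|u^\top(W-\hat W)u|\le C\big(N+\|Z_\alpha\|^2+\|Z_{\alpha'}\|^2\big).$$
By Cauchy–Schwarz, $\mathbb E\exp(c|u^\top(W-\hat W)u|)\le2$ for small $c$ and large $K$. This bound passes to conditional expectations. It therefore suffices to treat $u^\top Bu$, where $B=\mathbb E[\hat W\mid\mathcal F_\alpha]$.

*The conditional law of $Z_\alpha$.* Given $D=(u,\tilde X,Z-Z_\alpha)$, the entries of $Z$ on $\alpha$ are standard Gaussian. Observing $\Pi_0$ amounts to observing their projection $Z^\parallel$ on a fixed subspace of dimension at most $L$. Let $Z^\perp=Z_\alpha-Z^\parallel$.

Now condition on the messages as well. A processor that does not see $\alpha$ imposes no constraint, because its message is determined by $D$ and the preceding transcript. So $Z^\perp$ is standard Gaussian conditioned on a set $\mathcal A$: the set on which every processor $j\le i$ that sees $\alpha$ responds to the observed $\Pi_{j-1}$ with the observed $M_j$.

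Let $V'$ be the union of $V_0$, $V_i$, and the at most $d$ views containing $\alpha$. It is small by (4). The set $\mathcal A$ is determined by $(Z,\Pi_i,\tilde X_{V'})$. For $i\ge1$, the message $M_i$ is itself determined by $(Z,\Pi_{i-1},\tilde X_{V'})$. For $i=0$ there is no constraint at all. In both cases,
$$B\text{ is a function of }(Z,\Pi_{i-1},\tilde X_{V'}). \tag{15}$$

*The matrix $B$ is nearly of low rank.* The messages take at most $2^L$ values. The Gaussian measure of $\mathcal A$ is therefore at least $4^{-L}$, except with probability $2^{-L}$. Also $\|Z^\parallel\|_F\le2\sqrt L$, except with probability $e^{-L/2}$. Suppose that both bounds hold.

By Talagrand's inequality [15], a standard Gaussian conditioned on a set of measure $\zeta$ is within Wasserstein distance $\sqrt{2\log(1/\zeta)}$ of the unconditioned one. Thus the conditional law of $Z_\alpha$ can be coupled to its unconditional law with mean Frobenius distance at most $5\sqrt L$.

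With $D$ fixed, the map $Z_\alpha\mapsto\hat W$ is $(2R/\sqrt N)$-Lipschitz in Frobenius norm. Its mean under the unconditional law vanishes by symmetry if $\alpha'\ne\alpha$. If $\alpha'=\alpha$, the mean is $\mathbb E(\hat W-W)$, of Frobenius norm $o(1)$. Consequently
$$\|B\|_F^2\le CL/N\le C\gamma^4K.$$
The symmetric part of $B$ then has at most $C\gamma^2K\le\gamma K$ eigenvalues exceeding $\gamma$ in modulus.

Let $P$ project on the corresponding eigenvectors, and put $P=0$ whenever there are more than $\gamma K$ of them. We have shown that
$$|u^\top Bu|\le(R^2+1)|Pu|^2+4\gamma K \tag{16}$$
except with probability $2e^{-L/2}$. The exceptional event is harmless, since $|u^\top Bu|\le CK$ always and $L\ge K^{3/2}$.

*The induction hypothesis.* Fix the whole matrix $Z$. The pair $(u,\tilde X)$ still has law $\mathbb P_{a,\omega-\kappa^2}$. The processors form a network reading $\tilde X$ with the same views, and $\Pi_0$ is a known shift of a linear function of $\tilde X$. By (15) and Proposition 4 for $i-1$,
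$$\mathbb E\big[\exp(c|Pu|^2)\mid Z\big]\le e^{o(K)}$$
uniformly in $Z$. Together with (16), this proves the lemma. ∎

*Completion of the proof of Proposition 4.* Fix a profile $a$, a small set $V$, a projector $P=P(\Pi_i,X_V)$ of rank at most $\gamma K$, and $x\ge0$. For $0\le s\le1$, let $a(s)$ be the profile equal to $a$ on $V$ and to $sa$ elsewhere. Put
$$\mathcal E=\{|Pu|^2\ge x\},\qquad\varphi(s)=\mathbb P_{a(s),\omega}(\mathcal E).$$
These laws are mutually absolutely continuous, so we may assume $\varphi>0$.

Let $\Sigma_\mu(s)$ be the covariance of row $\mu$ given $u$, and use (14) at parameter $s$. The law at a nearby parameter $s'$ is obtained by keeping $\tilde X$ and changing the covariance of row $\mu$ of $Z$ to $I+(\Sigma_\mu(s')-\Sigma_\mu(s))/\kappa^2$. Differentiating this Gaussian density gives $\varphi'(s)=\mathbb E[1_{\mathcal E}\Psi]$. Writing $Z_\mu$ for row $\mu$ of $Z$,
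$$\Psi=\frac1{2\kappa^2}\sum_\mu\big(Z_\mu^\top\Sigma_\mu'(s)Z_\mu-\operatorname{tr}\Sigma_\mu'(s)\big)=-\frac{\lambda^2}{\kappa^2}\sum_{\alpha\not\subset V}\sum_{\alpha'}a_\alpha\,a_{\alpha'}(s)\,u^\top W_{\alpha\alpha'}u .$$

A cell $\alpha\not\subset V$ is disjoint from $V$ and differs from $V_0$. In particular $\mathcal E\in\mathcal F_\alpha$. We may therefore replace each term of $\Psi$ by its conditional expectation given the corresponding $\mathcal F_\alpha$, without changing $\mathbb E[1_{\mathcal E}\Psi]$. Call the result $\bar\Psi$.

The number of terms is bounded. Lemma 6 and Hölder's inequality thus give $\mathbb E e^{c|\bar\Psi|}\le e^{\eta}$ with $0\le\eta=o(K)$, uniformly in $s$. By Jensen's inequality conditionally on $\mathcal E$,
$$c\,|(\log\varphi)'(s)|\le c\,\mathbb E\big[|\bar\Psi|\,\big|\,\mathcal E\big]\le\eta-\log\varphi(s).$$
Gronwall's inequality for $\eta-\log\varphi$ now yields
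$$\varphi(1)\le e^{\eta}\varphi(0)^{c'},\qquad c'=e^{-1/c}.$$

At $s=0$, the entries outside $V$ are independent of $(u,X_V)$. Once they are fixed, $P$ is a function of $X_V$, so Lemma 5 gives $\varphi(0)\le e^{o(K)-c_0x}$. Hence
$$\mathbb P_{a,\omega}(|Pu|^2\ge x)\le e^{o(K)-c'c_0x}$$
uniformly in $x$. Integration gives (9) with the constant $c'c_0/2$. This completes the induction, and with it the proofs of Theorem 2 and Theorem 1(a). ∎

## 6. Method comparison and discussion

We first compare the lower bound with BP and with exhaustive search.

*Proof of Theorem 1(b).* Each update (5) takes two sweeps through $S$ and stores $O(K)$ numbers. W.h.p. $\|S\|$ and $|y|$ are $O(\sqrt K)$. All intermediate numbers are then polynomially bounded, and each update is Lipschitz with a bounded constant. Rounding all stored numbers and partial sums to multiples of $K^{-3}$ therefore changes $h^t$ by $o(1)$ in norm. By state evolution, its signs have $\mathrm{BER}\to P_b^t$. ∎

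*Proof of Theorem 1(c).* For $h\sim\mathcal N(E,E)$, Gaussian integration by parts gives
$$Q(E)\le\mathbb E[h\tanh h]=EQ(E)+E(1-Q(E))=E.$$
If $\beta\ge4$, then $E^t\le1/2$ implies $E^{t+1}\le2/\beta\le1/2$. Hence $P_b^\infty\ge\int_{-\infty}^{-1/\sqrt2}Dz>0.239$.

Suppose that $\hat b$ minimises $|y-S\hat b/\sqrt N|$ to within $\sigma_0\sqrt N/2$. Then $|S(b-\hat b)|\le3\sigma_0N$ w.h.p. We use $\mathbb P(\chi_N^2\le xN)\le(ex)^{N/2}$ and a union bound. The probability that some vector with at least $\delta K$ errors satisfies this inequality is at most
$$2^K\Big(\frac{9e\,\sigma_0^2N}{4\delta K}\Big)^{N/2},$$
which tends to zero under the stated condition on $\sigma_0$.

One detector finds such a $\hat b$ by trying the $2^K$ candidates in turn. It stores the best so far and a few numbers of $O(\log K)$ bits.

Another reads each entry once, stores its nearest multiple of a small constant $\xi$, and searches afterwards. A unary code for these multiples takes $O(K^2)$ bits w.h.p. The rounding errors are independent, centred and bounded by $\xi$, so their matrix has norm at most $C\xi\sqrt K$ w.h.p. For small $\xi$ this gives the required accuracy. ∎

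The optimal bitwise detector has an expected error rate no larger than that of this search. At load $\beta\ge4$ and weak noise, it therefore errs on as small a fraction of the bits as we please. Every oblivious detector with quadratic time and subquadratic memory errs w.h.p. on more than 23% of them. For Gaussian codes, the hope in [1] of reaching the optimum at quadratic cost thus fails for this entire class, and the detector of [1] is asymptotically as good as any member of it.

The closest earlier results are those of Celentano, Montanari and Wu [5] and of Montanari and Wu [6]. They bound the error after each fixed number of iterations, which is finer than our statement on their class. That class accesses $S$ only through matrix–vector products, combined by Lipschitz maps. Theorem 1 permits arbitrary nonlinear and discontinuous processing of the entries themselves. A detector may, for example, load overlapping submatrices of $o(K^2)$ bits and run an exponential search on each. Manoel et al. [16] found the optimal error for mini-batch procedures that retain only marginals.

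Memory lower bounds without structural assumptions are known for several learning and detection problems [17–20]. There the samples arrive whole, in a stream, and the results concern the order of growth of the resources. Here single entries are read in any prescribed order, and the result is an exact limiting error rate. From the theory of oblivious branching programs [7, 8] we have taken the cutting into stretches and the grouping of inputs by their readers. The interpolation of Section 5 is, to our knowledge, new.

Three limitations should be kept in mind. Firstly, the conditioning in Lemma 3 and the splitting (14) use Gaussian codes, and we have not proved the binary case. Secondly, the constants deteriorate very quickly with $\tau$, so we obtain no useful rate for the superquadratic time that is needed. Thirdly, the order of reads can adapt to the code matrix only through the hint. Fully adaptive programs have been treated for certain other functions [21], but for them (15) is no longer available. Whether they can pass the BP fixed point with $O(K^2)$ reads and $o(K^2)$ bits remains open.
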